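# The Price of Demand Shocks: Sharp Regret Bounds for a Distribution-Free Newsvendor Algorithm with Bounded, Observed Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for the multiple-period newsvendor problem when demand is fully observed and lies in a known range. The benchmark is the best plan in hindsight that changes its order fewer than $k$ times in $t$ periods; the algorithm knows neither $k$ nor $t$. Its gap to this plan has the optimal order on arbitrary sequences, and in expectation under every polynomial margin condition. For a fixed number of regular i.i.d. regimes, each lasting a constant fraction of the horizon and each moving the critical fractile, the expected gap is at most $(\kappa+o(1))\ln t$. The coefficient $\kappa$ is an explicit sum of estimation and detection costs, and a local lower bound shows that it is sharp.

Keywords: *Newsvendor Problem; Demand Shocks; Expert Advice; Change Detection; Regret Bounds.*

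## 1 Introduction and Motivation

A seller of perishable goods must commit to stock before demand is known. When the demand distribution is known, the best order is its critical fractile. In practice the distribution must be learned from past demands, and a new competitor or a change in taste can make that history obsolete without warning. Such a shock costs the seller twice. The old order stays in use until the change is noticed, and the new order must then be learned from a short history.

O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) address this problem with the algorithm WMNS. Their main theorem compares it with SSTOPT, a clairvoyant that may change its order $k-1$ times. The theorem assumes zero salvage value, includes a discretization term, and multiplies SSTOPT's regret by a factor above one (about 5.1 at their experimental settings). Under noisy demand, the guaranteed gap therefore grows linearly in the horizon $t$. They leave an analysis in expectation open.

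We strengthen that theorem, keeping its benchmark and its assumption of bounded, observed demand. Any salvage value below the purchase cost is allowed. A single deterministic algorithm with no tuning parameters has three guarantees.

1. On every sequence, its gap to SSTOPT is $O(\sqrt{kL_k^*}+k)$, where $L_k^*$ is SSTOPT's regret.
2. Suppose demand is random, its critical fractile changes at fewer than $k$ fixed times, and a margin condition holds with exponent $\alpha\ge1$. Then the expected gap is $O(k\ln(et/k))$ for $\alpha=1$ and $O(k(t/k)^{(\alpha-1)/(2\alpha)})$ for $\alpha>1$.
3. Suppose demand passes through $k$ fixed regular i.i.d. regimes with lengths proportional to $t$, and each shock moves the fractile. Then the expected gap is at most $(\kappa+o(1))\ln t$, with $\kappa$ given in Equation (3).

The first two bounds are optimal up to constant factors. The third, our principal contribution, is locally optimal including its constant.

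## 2 Literature Review

We review work on ordering under unknown demand in Section 2.1 and the learning methods we build on in Section 2.2.

### 2.1 Newsvendor Problems with Unknown and Changing Demand

For stationary demand with a positive density, Besbes and Muharremoglu (2013) show that regret grows logarithmically, using the van Trees inequality for the lower bound. Chen and Ma (2024) find the stationary rates for every margin exponent. Our margin condition is a version of their clustering condition, and our analysis of the sample fractile starts from an identity of Lin, Huh, Krishnan, and Uichanco (2022).

The closest newsvendor results with shocks are those of Chen, Lyu, Yuan, and Zhou (2025). For independent demands, and against a policy that knows the distributions, they obtain $O(\sqrt{kt\ln t})$ in general and $O(k\ln(t/k)\ln t)$ for densities bounded below. Their lower bounds have orders $\sqrt{kt}$ and $k\ln(t/k)$. Theorem 2 closes both gaps in expected regret for uncensored demand, against the stronger benchmark SSTOPT. For tracking a mean under squared loss, Gafni, Iyengar, and Zeevi (2026) prove an $O(k\ln t)$ upper bound and an $\Omega(k\ln(t/k))$ lower bound.

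These bounds do not identify the leading constant, and to our knowledge Equation (3) is new. It has two classical antecedents. Optimal detection delays are inversely proportional to Kullback–Leibler divergence (Lorden 1971, Lai 1998), and we adapt Lai's change-of-measure argument. In data compression, Merhav (1993) splits the redundancy of a piecewise stationary source into parameter and transition costs.

### 2.2 Learning from Shifting Experts

Weight floors for shifting targets go back to Littlestone and Warmuth (1994); see also Herbster and Warmuth (1998). Our multiplicative update and our use of several learning rates follow Cesa-Bianchi, Mansour, and Stoltz (2007), Gaillard, Stoltz, and van Erven (2014), and Koolen and van Erven (2015).

Luo and Schapire (2015) give data-dependent bounds on every interval, with logarithmic factors. Koolen, Grünwald, and van Erven (2016) show how second-order bounds yield fast stochastic rates, and we use their argument. What our first two guarantees add to this line of work is the absence of extra logarithms, in one algorithm that also attains the third. Pasteris, Hicks, Mavroudis, and Herbster (2024) remove logarithms from worst-case switching regret, but their bound depends on segment lengths and does not improve on easy data.

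Finally, the reduction of a quantile problem to one binary problem per level is due to Langford, Oliveira, and Zadrozny (2006).

## 3 Algorithm Description and Regret Bounds

Let $c$, $r$, $s$, and $c_u$ be the unit cost, price, salvage value, and understock cost. Assume that $b=r-c+c_u$ and $h=c-s$ are positive, and let $\tau=b/(b+h)$. Each demand $d_j$ lies in a known range $[m,M]$ and is revealed after the order for period $j$ is placed.

We rescale $[m,M]$ to $[0,1]$ and measure money in units of $(M-m)(b+h)$. The regret of ordering $x$, meaning the profit lost relative to ordering $d_j$, is then

$$\ell_j(x)=\tau(d_j-x)^++(1-\tau)(x-d_j)^+ .$$

On $[0,1]$ this function is convex, is 1-Lipschitz, and takes values in $[0,1]$. We write $L(\mathsf A)$ for the total regret of a policy $\mathsf A$ over $t$ periods.

Our building block is Excess Weighted Majority (EWM). It combines $n$ experts, where expert $i$ predicts $x_{i,j}\in[0,1]$ in period $j$. Weights have a floor, and an expert votes only with the part of its weight above the floor.

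**Algorithm EWM**

**Step 1. Initialize.** Set $\Lambda=1$. Set $w_{i,\eta}=1$ for every expert $i$ and every rate $\eta\in\{1/2,1/4,\dots\}$.

Repeat Steps 2 and 3 for $j=1,2,\dots$

**Step 2. Order.** Give expert $i$ the vote $\sum_\eta (w_{i,\eta}-1)/(1+\eta^2\Lambda)$. Order the vote-weighted average $x_j$ of the predictions, or their plain average if all votes are zero.

**Step 3. Update.** Let $\xi_{i,j}=\ell_j(x_j)-\ell_j(x_{i,j})$. For every $i$ and every rate $\eta\ge1/j$, replace $w_{i,\eta}$ by $\max\{1,w_{i,\eta}(1+\eta\xi_{i,j})\}$. Add $\ell_j(x_j)$ to $\Lambda$.

### 3.1 Tracking a Shifting Target

EWM competes with every expert on every interval of periods. All proofs are in the appendices.

**Theorem 1** *Let $I$ be an interval of periods, and let $\Lambda$ be one plus EWM's total regret up to the end of $I$. For every expert $i$ and every $\eta\in(0,1]$,*

$$\sum_{j\in I}\xi_{i,j}\le\eta\sum_{j\in I}\xi_{i,j}^2+\frac{10+2\ln n+6\ln(1+\eta\sqrt\Lambda)}{\eta}.$$

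The last logarithm involves $\eta\sqrt\Lambda$ in place of the horizon. It is therefore a constant at the worst-case rate $\eta=\Lambda^{-1/2}$.

### 3.2 Simulating and Combining Experts

We simulate three experts for each $K\in\{1,2,4,\dots\}$, together with one detector. A *run* is a fresh copy of EWM with its own period counter.

**Unit experts $\mathsf U_K$ and $\mathsf T_K$.** For each level $z\in[0,1]$, apply successive runs to the binary demands $\mathbf 1\{d_j>z\}$, using the two static experts 0 and 1. If $a_j(z)$ is the resulting order, predict $\int_0^1a_j(z)\,dz$. At each level, the first $K$ runs have budget 1, the next $K$ have budget 4, the next $K$ have budget 16, and so on. In $\mathsf U_K$ a run ends once its own total regret reaches its budget. In $\mathsf T_K$ it ends once its length does.

**Grid expert $\mathsf G_K$.** Apply successive runs to the actual demands. The first $K$ runs have length 2, and the length is squared after every $K$ runs. A run of length $N$ uses the static experts $1/N,2/N,\dots,1$.

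**Detector $\mathsf D$.** At the end of period $j$, call the last $N=\lceil\sqrt j\rceil$ periods the *window*. Partition $[0,1]$ into $J$ equal dyadic cells, where $J$ is the largest power of two not exceeding $\max\{1,\sqrt{\ln j}\}$. For each positive integer $n<N$ with $n\le\ln^2j$, let $n_C$ and $N_C$ count the demands in cell $C$ among the last $n$ and the last $N$, respectively. Set

$$Z_{j,n}=\sum_{C:\,n_C>0}n_C\ln\frac{n_C/n}{N_C/(N-n)} .$$

An *alarm* occurs if some $Z_{j,n}\ge\ln j+(\ln j)^{2/3}$. The alarm is *fresh* if its window contains no earlier alarm.

In period $j$, let $\sigma$ be the time of the latest fresh alarm, or 0 if there is none. Then $\mathsf D$ predicts the sample $\tau$-fractile of the demands from periods strictly between $\max\{\sigma,\sqrt j\}$ and $j$. It predicts 0 if this sample is empty. Throughout, the $\tau$-fractile of a distribution function $F$ is $\inf\{z:F(z)\ge\tau\}$.

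Adaptive Weighted Majority Newsvendor (AWMN) combines these experts.

**Algorithm AWMN**

**Step 1. Initialize.** Set $V=0$, $p_0(\mathsf D)=1/4$, and $p_0(\mathsf U_K)=p_0(\mathsf T_K)=p_0(\mathsf G_K)=1/(8K)$.

Repeat Steps 2 and 3 for $j=1,2,\dots$

**Step 2. Order.** Let $\eta_j=(1+V)^{-1/2}$. Let $p_j(\mathsf E)$ be the probabilities proportional to $p_0(\mathsf E)e^{-\eta_jL_{j-1}(\mathsf E)}$, where $L_{j-1}(\mathsf E)$ is the regret of expert $\mathsf E$ so far. Order the $p_j$-average of the predictions $x_{\mathsf E,j}$.

**Step 3. Update.** Add to $V$ the variance of $\ell_j(x_{\mathsf E,j})$ under $p_j$.

Period $j$ takes polynomially many arithmetic operations. Levels between consecutive past demands have the same history, and the members of a family with $K\ge j$ still coincide.

The following is the variance bound of Cesa-Bianchi, Mansour, and Stoltz (2007), written for a nonuniform prior. Our proof follows de Rooij, van Erven, Grünwald, and Koolen (2014).

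**Lemma 1** *Let $H=\sum_{j\le t}\sum_{\mathsf E}p_j(\mathsf E)\ell_j(x_{\mathsf E,j})$, and take $V$ after period $t$. For every simulated expert $\mathsf E$,*

$$L(\mathsf{AWMN})\le H\le L(\mathsf E)+\Big(2+\ln\frac1{p_0(\mathsf E)}\Big)\sqrt{1+V}.$$

### 3.3 Regret Bounds Against SSTOPT

**Definition 1** *A $k$-piece plan is a sequence of $t$ orders in $[0,1]$ that changes at most $k-1$ times. SSTOPT is the best such plan in hindsight, and $L_k^*$ is its total regret.*

The difficulty of random demand depends on how quickly its distribution function moves away from $\tau$.

**Definition 2** *Let $\alpha\ge1$ and $0<\mu\le1$. Demand has margin $(\alpha,\mu)$ with $k$ regimes if there is a nonrandom $k$-piece plan $(q^{(j)})$ such that the conditional distribution function $F^{(j)}$ of $d_j$, given earlier demands, almost surely satisfies*

$$\operatorname{sgn}(z-q^{(j)})\,\big(F^{(j)}(z)-\tau\big)\ge\mu|z-q^{(j)}|^\alpha\qquad\text{for all }z\in[0,1].$$

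*This plan is called PERFECT, and its constant stretches are the regimes.*

Demands may be dependent, regimes may be short, and shocks may be tiny. A density bounded below gives $\alpha=1$. Under Definition 2,

$$\mathbb E\big[\ell_j(x)-\ell_j(q^{(j)})\mid\text{past}\big]=\int_{q^{(j)}}^x(F^{(j)}(z)-\tau)\,dz\ge\frac{\mu}{\alpha+1}|x-q^{(j)}|^{\alpha+1}.\tag{1}$$

With $\gamma=(\alpha-1)/(2\alpha)$, define

$$B_1(k,t)=k\ln(et/k),\qquad B_\alpha(k,t)=k(t/k)^\gamma\quad(\alpha>1).\tag{2}$$

The exact constant requires a more specific model.

**Definition 3** *A distribution $F$ on $[0,1]$ with $\tau$-fractile $q$ is regular in either of two cases:*

- *it has a continuous positive density near $q$, and we let $f$ be the density at $q$;*
- *$F(q-)<\tau<F(q)$, and we let $f=\infty$.*

*A shock model consists of a number $\rho>0$ and regular distributions $F_1,\dots,F_k$ with $q_i\ne q_{i-1}$, all fixed as $t$ grows. Demands are independent, with law $F_i$ in periods $\nu_{i-1}<j\le\nu_i$. Here $\nu_0=0$, $\nu_k=t$, and $\nu_i-\nu_{i-1}\ge\rho t$.*

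Let $R_i(x)=\int_{q_i}^x(F_i(z)-\tau)\,dz$ be the expected profit lost by ordering $x$ in place of $q_i$ under $F_i$. With $1/\infty=0$, define

$$\kappa=\sum_{i=1}^k\frac{\tau(1-\tau)}{2f_i}+\sum_{i=2}^k\frac{R_i(q_{i-1})}{\mathrm{KL}(F_i\|F_{i-1})}.\tag{3}$$

**Theorem 2** *Suppose $b,h>0$, all demands lie in the known range and are observed, and $1\le k\le t$.*

*(a) There is an absolute constant $A$ such that, on every demand sequence,*

$$L(\mathsf{AWMN})\le L_k^*+A\big(\sqrt{kL_k^*}+k\big).$$

*(b) If demand has margin $(\alpha,\mu)$ with $k$ regimes, then, for a constant depending only on $\alpha$ and $\mu$,*

$$\mathbb E[L(\mathsf{AWMN})-L_k^*]\le A_{\alpha,\mu}\,B_\alpha(k,t).$$

*(c) In every shock model with $k$ regimes, as $t\to\infty$ and uniformly over the admissible shock times,*

$$\mathbb E[L(\mathsf{AWMN})-L_k^*]\le(\kappa+o(1))\ln t .$$

Since $L_k^*\le t$, part (a) gives a gap of $O(\sqrt{kt})$. The gap per period therefore vanishes whenever $k=o(t)$.

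The first sum in (3) is the cost of learning each fractile. The second is the cost of keeping the old order for the $\ln t/\mathrm{KL}(F_i\|F_{i-1})$ periods needed to recognize a shock. The divergence involves the whole distribution, so changes far from the fractile also shorten the delay.

## 4 Lower Bounds

We now show that each part of Theorem 2 is tight. The stochastic lower bounds hold against PERFECT, and hence against SSTOPT, because $L_k^*\le L(\mathsf{PERFECT})$.

**Theorem 3** *Let $\mathsf A$ be any ordering algorithm, possibly randomized and possibly knowing $k$ and $t$.*

*(a) For every $k$ and $\bar L\ge0$, there are a horizon and a demand sequence with $L_k^*\le\bar L$ and*

$$\mathbb EL(\mathsf A)-L_k^*\ge a_\tau\big(\sqrt{k\bar L}+k\big).$$

*(b) If $0<\mu\le\min\{\tau,1-\tau\}$, $\alpha\ge1$, and $k\le t$, there is a demand process with margin $(\alpha,\mu)$ and $k$ regimes for which*

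$$\mathbb E[L(\mathsf A)-L(\mathsf{PERFECT})]\ge a_{\alpha,\mu}B_\alpha(k,t).$$

*The positive constants in (a) and (b) depend only on their subscripts.*

*(c) Let $F_1,\dots,F_k$ be as in Definition 3, with coefficient $\kappa$, and let $\varepsilon>0$. There is a prior on shock models $G_1,\dots,G_k$ and their shock times, with $\rho=1/(2k)$, $|dG_i/dF_i-1|\le\varepsilon$, and coefficients within $\varepsilon$ of $\kappa$, under which*

$$\mathbb E[L(\mathsf A)-L(\mathsf{PERFECT})]\ge(\kappa-\varepsilon)\ln t$$

*for all large $t$. Neither the prior nor the threshold on $t$ depends on $\mathsf A$.*

Thus $\kappa$ cannot be lowered uniformly over any neighborhood of a shock model, even by an algorithm designed for that neighborhood alone.

## 5 Concluding Remarks

For bounded and observed demand, one algorithm is optimal in order on arbitrary sequences and under every margin exponent. In shock models it also attains the locally optimal coefficient of $\ln t$, so worst-case protection costs nothing there at leading order.

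We have not optimized the constants in parts (a) and (b) of Theorem 2, and we make no claim about performance over short horizons. The exact coefficient remains open when $k$ grows with $t$, when regime lengths have very different orders, and when only sales are observed.

## References

Besbes, O., and A. Muharremoglu (2013): "On implications of demand censoring in the newsvendor problem," *Management Science*, 59(6).

Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007): "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 66.

Chen, X., J. Lyu, S. Yuan, and Y. Zhou (2025): "Learning when to restart: Nonstationary newsvendor from uncensored to censored demand," arXiv:2509.18709.

Chen, Z., and W. Ma (2024): "Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets," arXiv:2409.03505.

de Rooij, S., T. van Erven, P. Grünwald, and W. Koolen (2014): "Follow the leader if you can, hedge if you must," *Journal of Machine Learning Research*, 15.

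Gafni, T., G. Iyengar, and A. Zeevi (2026): "The cost of learning under multiple change points," arXiv:2602.11406.

Gaillard, P., G. Stoltz, and T. van Erven (2014): "A second-order bound with excess losses," in *Conference on Learning Theory*.

Gill, R., and B. Levit (1995): "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1.

Gray, R. (2011): *Entropy and Information Theory*, 2nd ed. Springer.

Herbster, M., and M. Warmuth (1998): "Tracking the best expert," *Machine Learning*, 32.

Koolen, W., P. Grünwald, and T. van Erven (2016): "Combining adversarial guarantees and stochastic fast rates in online learning," arXiv:1605.06439.

Koolen, W., and T. van Erven (2015): "Second-order quantile methods for experts and combinatorial games," in *Conference on Learning Theory*.

Lai, T. L. (1998): "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, 44(7).

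Langford, J., R. Oliveira, and B. Zadrozny (2006): "Predicting conditional quantiles via reduction to classification," in *Uncertainty in Artificial Intelligence*.

Lin, M., W. T. Huh, H. Krishnan, and J. Uichanco (2022): "Data-driven newsvendor problem: Performance of the sample average approximation," *Operations Research*, 70(4).

Littlestone, N., and M. Warmuth (1994): "The weighted majority algorithm," *Information and Computation*, 108(2).

Lorden, G. (1971): "Procedures for reacting to a change in distribution," *Annals of Mathematical Statistics*, 42(6).

Luo, H., and R. Schapire (2015): "Achieving all with no parameters: AdaNormalHedge," in *Conference on Learning Theory*.

Merhav, N. (1993): "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Transactions on Information Theory*, 39(6).

O'Neil, S., X. Zhao, D. Sun, A. Chaudhary, and J. C. Wei (2008): "Coping with demand shocks: A distribution-free algorithm for solving newsvendor problems with limited demand information," Working paper, University of Notre Dame.

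Pasteris, S., C. Hicks, V. Mavroudis, and M. Herbster (2024): "Online convex optimisation: The optimal switching regret for all segmentations simultaneously," arXiv:2405.20824.

## A Proof of Theorem 1

For a rate $\eta$ used by EWM and $w\ge1$, let

$$\phi_\eta(w)=w-1-(1-\eta)\ln w\ \ge\ \eta(w-1)\ \ge\ 0 .$$

We claim that an update $w'=\max\{1,w(1+\eta\xi)\}$ with $|\xi|\le1$ satisfies

$$\phi_\eta(w')-\phi_\eta(w)\le\eta(w-1)\xi+2\eta^2\xi^+.\tag{4}$$

If $w'=1$, the left side is at most $-\eta(w-1)$, which suffices. Otherwise, the inequality $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$ bounds the left side by $\eta(w-1)\xi+\eta^2(\xi+\xi^2)$. Since $\xi+\xi^2\le2\xi^+$, (4) follows.

Let $\Lambda_j$ be the value of $\Lambda$ after period $j$. Using the weights at that time, set

$$\Psi_j=\sum_{i,\eta}\frac{\phi_\eta(w_{i,\eta})}{\eta(1+\eta^2\Lambda_j)},\qquad\Psi_0=0 .$$

Replacing $\Lambda_j$ by $\Lambda_{j-1}$ can only increase this sum. Weights not yet updated equal 1 and satisfy (4) trivially. Also $\xi_{i,j}^+\le\Lambda_j-\Lambda_{j-1}$. Therefore

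$$\Psi_j-\Psi_{j-1}\le\sum_i(\text{vote of }i)\,\xi_{i,j}+2n(\Lambda_j-\Lambda_{j-1})\sum_\eta\frac{\eta}{1+\eta^2\Lambda_{j-1}} .$$

The first sum is nonpositive by convexity of $\ell_j$. The last sum is at most $\sum_\eta\min\{\eta,1/(\eta\Lambda_{j-1})\}\le4/\sqrt{\Lambda_{j-1}}$. Because $\Lambda_j\le2\Lambda_{j-1}$,

$$\Psi_j-\Psi_{j-1}\le8(1+\sqrt2)\,n\big(\sqrt{\Lambda_j}-\sqrt{\Lambda_{j-1}}\big).$$

Hence $\Psi_j\le20n\sqrt{\Lambda_j}$.

Put $y=\eta\sqrt\Lambda$. Since $\phi_\eta(w)\ge w/2-1$, at the end of $I$ we have

$$w_{i,\eta}\le2+40ny(1+y^2)\le40n(1+y)^3 .$$

The quantity $\ln w_{i,\eta}$ is always nonnegative, and each update changes it by at least $\eta\xi_{i,j}-\eta^2\xi_{i,j}^2$. Fewer than $1/\eta$ periods precede the first update. Thus

$$\sum_{j\in I}\xi_{i,j}\le\eta\sum_{j\in I}\xi_{i,j}^2+\frac{1+\ln(40n)+3\ln(1+\eta\sqrt\Lambda)}{\eta}.$$

For arbitrary $\eta\in(0,1]$, apply this with a rate in $[\eta/2,\eta]$ and use $1+\ln40<5$. ∎

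## B Proof of Lemma 1

The first inequality is convexity. For the second, let

$$\Phi_j(\eta)=-\frac1\eta\ln\sum_{\mathsf E}p_0(\mathsf E)e^{-\eta L_j(\mathsf E)} .$$

The prior sums to one, so $\Phi_0=0$, and $\Phi_j$ is nonincreasing in $\eta$ by the power mean inequality.

Let $\bar\ell_j$ and $v_j$ be the mean and variance of $\ell_j(x_{\mathsf E,j})$ under $p_j$. From $e^y\le1+y+y^2$ for $y\le1$, we get

$$\bar\ell_j\le\Phi_j(\eta_j)-\Phi_{j-1}(\eta_j)+\eta_jv_j .$$

The rates $\eta_j$ do not increase, so the differences sum to at most $\Phi_t(\eta_t)\le L(\mathsf E)+\eta_t^{-1}\ln(1/p_0(\mathsf E))$. Since $v_j\le1$, we have $\eta_j\le(v_1+\dots+v_j)^{-1/2}$, and hence $\sum_j\eta_jv_j\le2\sqrt V$. ∎

## C Proof of Theorem 2

Let $K$ be the power of two with $k\le K<2k$. For $\mathsf D$ and the experts indexed by $K$, the coefficient in Lemma 1 is $O(\sqrt k)$.

Let $g_j(z)=\tau-\mathbf 1\{d_j\le z\}$. The regret of an order $a\in[0,1]$ at level $z$ is

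$$\lambda_j(a,z)=\tau\mathbf 1\{d_j>z\}-a\,g_j(z).$$

Since $d_j=\int_0^1\mathbf 1\{d_j>z\}\,dz$, Jensen's inequality gives

$$\ell_j\Big(\int_0^1a(z)\,dz\Big)\le\int_0^1\lambda_j(a(z),z)\,dz .\tag{5}$$

Equality holds for $a(z)=\mathbf 1\{z<u\}$, because $\mathbf 1\{d_j>z\}-a(z)$ then has one sign. In particular, $\ell_j(q)-\ell_j(u)=\int_q^ug_j(z)\,dz$.

For any interval $I$ inside a run with two experts,

$$\sum_{j\in I}\xi_{i,j}\le18\sqrt\Lambda .\tag{6}$$

Indeed, if the sum is nonnegative, then $\sum_I\xi_{i,j}^2\le2\sum_I\xi_{i,j}^+\le2\Lambda$. Theorem 1 with $\eta=\Lambda^{-1/2}$ now gives (6).

### C.1 Part (a)

Let $u_j$ be SSTOPT's orders, and fix a level $z$. Let $\hat L(z)$ be the total regret of $\mathsf U_K$ at that level, and let $L^*(z)$ be that of the orders $\mathbf 1\{z<u_j\}$. Let $\bar N$ be the budget of the run containing period $t$.

Cut the horizon at the ends of runs and at SSTOPT's changes. A run with budget $N$ has $\Lambda\le3N$, and the sum of $\sqrt N$ over the resulting pieces is at most $(2K+k)\sqrt{\bar N}$. Either $\bar N=1$, or $K$ runs with budget $\bar N/4$ have finished, in which case $\hat L(z)\ge K\bar N/4$. So (6) gives

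$$\hat L(z)\le L^*(z)+O\Big(\sqrt{k\hat L(z)}+k\Big).$$

For nonnegative numbers, $y\le u+v\sqrt y$ implies $y\le u+v\sqrt u+v^2$. We may therefore replace $\hat L(z)$ on the right by $L^*(z)$. Integrating, and using (5), $\int_0^1L^*(z)\,dz=L_k^*$, and concavity of the square root, we obtain

$$L(\mathsf U_K)\le L_k^*+O\big(\sqrt{kL_k^*}+k\big).$$

Regrets lie in $[0,1]$, so $V\le H$. Lemma 1 gives $H\le L(\mathsf U_K)+O(\sqrt{k(1+H)})$, and the same implication proves (a). ∎

### C.2 Part (b)

Implied constants here depend only on $\alpha$ and $\mu$. For an order sequence $x$, write

$$X(x)=L(x)-L(\mathsf{PERFECT}),\qquad Q(x)=\sum_j(x_j-q^{(j)})^2 .$$

We show that some expert has $\mathbb EX=O(B_\alpha)$ and that $\mathbb E[L(\mathsf{PERFECT})-L_k^*]=O(B_\alpha)$. We then apply Lemma 1.

**The expert for $\alpha=1$.** Suppose $x_j$ depends only on earlier demands. By (1), the Lipschitz property, and $e^y\le1+y+y^2$,

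$$\mathbb E\big[e^{-(\mu/4)(\ell_j(x_j)-\ell_j(q^{(j)}))}\mid\text{past}\big]\le e^{-(\mu/4)^2(x_j-q^{(j)})^2}.$$

Iterating, and then using $y^+\le e^y$, gives

$$\mathbb E\,e^{(\mu/4)(\mu Q/4-X)}\le1,\qquad\mathbb E(\mu Q/4-X)^+\le4/\mu .\tag{7}$$

For $\mathsf G_K$, cut the horizon at the ends of runs and regimes. On a piece inside a run of length $N$, apply Theorem 1 with $\eta=\mu/16$ to a grid point within $1/N$ of the fractile $q$. The piece contributes at most $(\mu/8)\sum(x_j-q)^2+O(\ln N)$ to $X$.

The values $\ln N$ double after every $K$ runs, and the last run has $N\le\max\{2,(t/K)^2\}$. Summing gives $X\le\mu Q/8+O(B_1)$, that is, $X\le(\mu Q/4-X)+O(B_1)$. By (7), for every event $\mathcal E$,

$$\mathbb E[X(\mathsf G_K)\mathbf 1_{\mathcal E}]\le O(B_1)\,\mathbb P(\mathcal E)+4/\mu .\tag{8}$$

**The benchmark for $\alpha=1$.** Let $N=\lceil t/k\rceil$. Rounding SSTOPT to the grid $\{1/N,\dots,1\}$ changes its regret by at most $k$. There are at most $(etN/k)^k$ $k$-piece plans $u$ on this grid, and each satisfies $\mathbb Ee^{-\mu X(u)/4}\le1$ by (7). Jensen's inequality gives

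$$\mathbb E\max_u(-X(u))\le\frac{4k}\mu\ln\frac{etN}k=O(B_1).$$

**The expert for $\alpha>1$.** Define $\omega_N(\Delta)=\ln(1+\Delta\sqrt N)/\Delta$. For any $q$, substitution gives

$$\int_0^1\omega_N(\mu|z-q|^\alpha)\,dz\le2\mu^{-1/\alpha}N^\gamma\int_0^\infty\frac{\ln(1+y^\alpha)}{y^\alpha}\,dy=O(N^\gamma).\tag{9}$$

For $\mathsf T_K$, cut the horizon at the ends of runs and regimes. These cuts are nonrandom. Fix a piece $I$ with budget $N$ and fractile $q$, and a level $z\ne q$. Put $\Delta=\mu|z-q|^\alpha$ and $u=\mathbf 1\{z<q\}$.

The excess regret $\xi_j=(u-a_j(z))g_j(z)$ has conditional mean at least $\Delta|u-a_j(z)|$. Hence $\mathbb E\xi_j\ge\Delta\,\mathbb E\xi_j^2$, and Theorem 1 with $\eta=\Delta/2$ yields

$$\mathbb E\sum_{j\in I}\xi_j\le\frac{48+24\ln(1+\Delta\sqrt N)}\Delta .$$

Use this bound when $\Delta\sqrt N\ge1$, and (6) otherwise. In both cases the result is $O(\omega_N(\Delta))$. By (5) and (9), the piece contributes $O(N^\gamma)$ to $\mathbb EX(\mathsf T_K)$. Budgets quadruple after every $K$ runs and are at most $4t/k$, so $\mathbb EX(\mathsf T_K)=O(B_\alpha)$.

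**The benchmark for $\alpha>1$.** Intersecting SSTOPT's pieces with the regimes gives at most $2k$ intervals. In a regime with fractile $q$, let $\zeta_j(z)=\operatorname{sgn}(z-q)g_j(z)$. Its conditional mean is at most $-\Delta$, with $\Delta$ as above. On an interval $I$ in this regime, the gain of any constant order $u$ over $q$ satisfies

$$\Gamma_I(u):=\sum_{j\in I}\big(\ell_j(q)-\ell_j(u)\big)\le\int_0^1\Big(\sum_{j\in I}\zeta_j(z)\Big)^+dz .\tag{10}$$

Fix $z\ne q$, and let $N=t/k$ and $\theta=2\omega_N(\Delta)$. Starting from 0 at the beginning of the regime, let $S_j$ be the projection of $S_{j-1}+\zeta_j$ onto $[0,\theta]$. Let $W_j=(S_{j-1}+\zeta_j-\theta)^+$ be the overflow. Then $\zeta_j\le S_j-S_{j-1}+W_j$, so

$$\Big(\sum_{j\in I}\zeta_j\Big)^+\le\theta+\sum_{j\in I}W_j .$$

Let $\varphi(y)=e^{\Delta y}-1-\Delta y$. This function is convex with minimum $\varphi(0)=0$, and hence

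$$\varphi(S_j)+\varphi'(\theta)W_j\le\varphi(S_{j-1}+\zeta_j)=\varphi(S_{j-1})+(e^{\Delta S_{j-1}}-1)(e^{\Delta\zeta_j}-1)+\varphi(\zeta_j).$$

Here $\varphi(\zeta_j)\le\Delta^2$, so $e^{\Delta\zeta_j}-1$ has nonpositive conditional mean. Summing over a regime of length $l$, and using $\ln(1+y)\ge y/(1+y)$, gives

$$\mathbb E\sum_jW_j\le\frac{l\Delta^2}{\varphi'(\theta)}=\frac l{\sqrt N(2+\Delta\sqrt N)}\le\frac lN\,\omega_N(\Delta).$$

By (9) and (10), SSTOPT's expected gain over PERFECT is at most $(4k+t/N)\,O(N^\gamma)=O(B_\alpha)$.

**Combining the experts.** Let $Y=\mathbb E[H-L(\mathsf{PERFECT})]$, which is nonnegative by (1). The variance in period $j$ is at most $\sum_{\mathsf E}p_j(\mathsf E)(x_{\mathsf E,j}-q^{(j)})^2$. By (1) and Jensen's inequality,

$$\mathbb EV\le t^{\frac{\alpha-1}{\alpha+1}}\Big(\frac{(\alpha+1)Y}\mu\Big)^{\frac2{\alpha+1}}.\tag{11}$$

Lemma 1, applied to $\mathsf G_K$ or $\mathsf T_K$, now gives

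$$Y\le O(B_\alpha)+O\Big(\sqrt k\;t^{\frac{\alpha-1}{2\alpha+2}}\,Y^{\frac1{\alpha+1}}\Big).$$

If the second term is the larger, then $Y=O(k(t/k)^\gamma)$. So $Y=O(B_\alpha)$ in either case. Adding the benchmark bound proves (b). ∎

### C.3 Part (c)

Constants may now depend on the shock model, but not on $t$ or the shock times. By regularity and monotonicity of distribution functions, the model has margin $(1,\mu)$ for some $\mu>0$.

**The cost of estimation.** Let $\hat F$ and $\hat q_n$ be the empirical distribution and fractile of $n$ independent draws from $F_i$. By Fubini's theorem,

$$\mathbb ER_i(\hat q_n)=\int_0^{q_i}(\tau-F_i(z))\,\mathbb P(\hat F(z)\ge\tau)\,dz+\int_{q_i}^1(F_i(z)-\tau)\,\mathbb P(\hat F(z)<\tau)\,dz .$$

Hoeffding's inequality bounds each probability by $e^{-2n(F_i(z)-\tau)^2}$. If $f_i=\infty$, the expression is therefore exponentially small in $n$.

Otherwise, multiply by $n$ and substitute $z=q_i+y/\sqrt n$. The new integrand is at most $e^{-\mu^2y^2}$. Let $\bar\Phi$ be the standard normal tail, which satisfies $\int_0^\infty y\bar\Phi(y)\,dy=1/4$. The central limit theorem and dominated convergence give

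$$n\,\mathbb ER_i(\hat q_n)\to\int_{-\infty}^\infty f_i|y|\,\bar\Phi\Big(\frac{f_i|y|}{\sqrt{\tau(1-\tau)}}\Big)dy=\frac{\tau(1-\tau)}{2f_i}.\tag{12}$$

**False alarms.** Call an alarm *false* if its window lies within one regime. Such a window is exchangeable. Given the counts $(N_C)$, the probability of a particular vector $(n_C)$ is

$$\frac{n!}{\prod_Cn_C!}\cdot\frac{\prod_CN_C(N_C-1)\cdots(N_C-n_C+1)}{N(N-1)\cdots(N-n+1)}\le\prod_{C:\,n_C>0}\Big(\frac n{n_C}\cdot\frac{N_C}{N-n}\Big)^{n_C}=e^{-Z_{j,n}}.$$

There are at most $(n+1)^J$ such vectors. So a false alarm in period $j$ has probability at most

$$\frac{(1+\ln^2j)^{J+1}e^{-(\ln j)^{2/3}}}j=O\Big(\frac1{j\ln^2j}\Big).$$

This is summable. With probability tending to one, there is no false alarm after $j_0=(\ln t)^{1/4}$.

**Detection.** For $i\ge2$, choose finite numbers $0<D_i<D_i'<\mathrm{KL}(F_i\|F_{i-1})$, and let $n_i=\lceil\ln t/D_i\rceil$. Divergence is the increasing limit of the divergences on refining finite partitions that generate the Borel sets (Gray 2011). So some fixed dyadic partition satisfies

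$$\sum_CF_i(C)\ln\frac{F_i(C)}{F_{i-1}(C)}>D_i' .$$

Take $j=\nu_{i-1}+n_i$. For large $t$, the detector examines $n=n_i$ in period $j$, and its partition refines the fixed one. By the log-sum inequality, $Z_{j,n}$ is at least the same statistic computed on the fixed partition.

On that partition, $n_C/n\to F_i(C)$ and $N_C/(N-n)\to F_{i-1}(C)$ in probability. The function $(x,y)\mapsto x\ln(x/y)$ is lower semicontinuous. Hence $Z_{j,n_i}\ge D_i'n_i$ with probability tending to one, and this exceeds the threshold for large $t$.

Let $\mathcal G$ be the event that there is no false alarm after $j_0$ and that an alarm occurs at each time $\nu_{i-1}+n_i$. We have shown that $\mathbb P(\mathcal G)\to1$.

**An idealized detector.** Set $\sigma_1=0$ and $\sigma_{k+1}=t$. For $2\le i\le k$, let $\sigma_i$ be the earlier of $\nu_{i-1}+n_i$ and the first alarm after $\nu_{i-1}$. These are stopping times.

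Let $\tilde x_j$ copy $\mathsf D$ for $j\le j_0^2$. For later $j$ with $\sigma_i<j\le\sigma_{i+1}$, let it follow $\mathsf D$'s rule with $\sigma=\sigma_i$. Each $\tilde x_j$ depends only on earlier demands.

On $\mathcal G$, the window of every alarm after $j_0$ straddles a shock. The first alarm after a shock is fresh, because regimes are much longer than windows. Each later alarm for that shock has the first one in its window, and so is not fresh. Alarms up to time $j_0$ do not affect the sample once $\sqrt j>j_0$. Thus $\tilde x=\mathsf D$ on $\mathcal G$ for large $t$.

We bound $\mathbb EX(\tilde x)$ over three kinds of period.

- The first $j_0^2$ periods contribute $o(\ln t)$.
- Among the others, a period with $\sigma_i<j\le\nu_i$ uses a sample that is i.i.d. from $F_i$, conditionally on the history up to $\sigma_i$. The sample size is $j-1-\sigma_i$ for $i\ge2$, and $j-1-\lfloor\sqrt j\rfloor$ for $i=1$. By (12), these periods contribute at most $(\tau(1-\tau)/(2f_i)+o(1))\ln t$.
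- A period with $\nu_{i-1}<j\le\sigma_i$ uses the demands of regime $i-1$, with $O(\sqrt t)$ observations removed or added. By the Glivenko–Cantelli theorem and the margin, $\tilde x_j\to q_{i-1}$ in probability, uniformly over these periods. They contribute at most $n_i(R_i(q_{i-1})+o(1))$.

So $\mathbb EX(\tilde x)\le(\kappa'+o(1))\ln t$, where $\kappa'$ is (3) with each divergence replaced by $D_i$.

Apply Lemma 1 to $\mathsf D$ on $\mathcal G$, and to $\mathsf G_K$ on its complement:

$$Y\le\mathbb E[X(\tilde x)\mathbf 1_{\mathcal G}]+\mathbb E[X(\mathsf G_K)\mathbf 1_{\mathcal G^c}]+O\big(\sqrt{1+\mathbb EV}\big).$$

By (7), the first term is at most $\mathbb EX(\tilde x)+4/\mu$. By (8), the second is at most $o(\ln t)$. By (11) and the bound $Y=O(\ln t)$ from C.2, the third is $O(\sqrt{\ln t})$. Letting each $D_i$ increase to its divergence gives $Y\le(\kappa+o(1))\ln t$.

**The benchmark.** It remains to show that $\mathbb E[L(\mathsf{PERFECT})-L_k^*]=O(1)$.

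There are at most $t^{2k}$ $k$-piece plans on the grid $\{1/t,\dots,1\}$. By (7) and a union bound, all of them satisfy

$$\mu Q/4-X\le(4/\mu)(2k+1)\ln t$$

outside an event of probability at most $1/t$. That event contributes at most 1 to the expectation. Off it, SSTOPT has $Q=O(\ln t)$, because it has $X\le0$ and rounding changes $X$ and $Q$ by at most 2.

Fix $\delta>0$ with $2\delta<|q_i-q_{i-1}|$ for all $i\ge2$. SSTOPT is within $\delta$ of PERFECT in all but $O(\ln t)$ periods, so for large $t$ each regime contains such a period. These periods lie in $k$ different pieces. Hence the $i$th piece meets regime $i$, and its order is within $\delta$ of $q_i$.

Regime $i$, of length $l$, therefore splits into a middle interval covered by piece $i$, and possibly empty initial and final intervals covered by pieces $i-1$ and $i+1$. The outer orders are more than $\delta$ from $q_i$, so the middle interval has length at least $l/2$.

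For the middle interval, let $S^*(z)$ be the largest absolute centered partial sum of the $\zeta_j(z)$ in the regime. Hoeffding's maximal inequality gives $\mathbb P(S^*(z)\ge y)\le2e^{-2y^2/l}$. By (10), the expected gain on this interval is at most

$$\int_0^1\mathbb E\big(2S^*(z)-l\mu|z-q_i|/2\big)^+dz\le\sqrt{2\pi l}\int_{-\infty}^\infty e^{-l\mu^2y^2/8}\,dy=\frac{4\pi}\mu .$$

For an outer interval $I$, the function $\Gamma_I$ is concave and vanishes at $q_i$. So $\Gamma_I(u)\le\Gamma_I(q_i\pm\delta)^+/\delta$, where the sign is that of $u-q_i$. As $I$ grows from either end of the regime, $\Gamma_I(q_i\pm\delta)$ is a random walk with bounded i.i.d. steps of negative mean. Its expected maximum is bounded independently of $t$. Summing over the $k$ regimes proves (c). ∎

## D Proof of Theorem 3

We use the van Trees inequality (Gill and Levit 1995). Suppose $n$ i.i.d. observations come from a smooth family with Fisher information $\mathcal I(\theta)$. Suppose the prior has a smooth density on a compact interval, vanishing at its endpoints, with finite Fisher information $\mathcal I_0$. Then every estimator $\hat q$ of a continuously differentiable function $q(\theta)$ satisfies

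$$\mathbb E(\hat q-q(\theta))^2\ge\frac{(\mathbb Eq'(\theta))^2}{n\,\mathbb E\mathcal I(\theta)+\mathcal I_0}.\tag{13}$$

On $[-\delta,\delta]$ we use the prior density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$, which has $\mathcal I_0=\pi^2/\delta^2$. We may assume that all orders lie in $[0,1]$, since projecting onto this range never increases regret.

### D.1 Part (a)

Take $k$ blocks of length $N=1+\lfloor\bar L/k\rfloor$. Let demands be i.i.d., equal to 0 with probability $\tau$ and to 1 otherwise. Repeating the first demand of each block shows that $L_k^*\le k(N-1)\le\bar L$.

Every order has expected regret $\tau(1-\tau)$. Within a block, the better of the orders 0 and 1 saves $\big(\sum_j(\tau-\mathbf 1\{d_j=0\})\big)^+$ relative to ordering 0. Its mean, divided by $\sqrt N$, is positive for every $N$ and has a positive limit by the central limit theorem.

The expected gap is thus at least a constant times $k\sqrt N\ge\max\{k,\sqrt{k\bar L}\}$. Some sequence achieves at least this average. ∎

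### D.2 Part (b)

For $|\theta|\le\mu/4$, let

$$F_\theta(z)=\tau-\theta+2^{\alpha-1}\mu\operatorname{sgn}(z-\tfrac12)\,|z-\tfrac12|^\alpha\quad(0\le z<1),\qquad F_\theta(1)=1 .$$

Only the atoms at 0 and 1 depend on $\theta$, and each has mass at least $\mu/4$. Hence $\mathcal I(\theta)\le8/\mu$, and the chi-square bound gives $\mathrm{KL}(F_\theta\|F_{-\theta})\le32\theta^2/\mu$. The margin $(\alpha,\mu)$ follows from

$$\big|\operatorname{sgn}(x)|x|^\alpha-\operatorname{sgn}(y)|y|^\alpha\big|\ge2^{1-\alpha}|x-y|^\alpha .$$

Split the horizon into $k$ blocks of length at least $N=\lfloor t/k\rfloor$, and draw $\theta$ independently for each block.

For $\alpha=1$, use the prior above with $\delta=\mu/4$. The fractile is $1/2+\theta/\mu$. By (1) and (13), the $n$th period of a block costs at least a constant times $1/n$. Summing gives the claim.

For $\alpha>1$, take $\theta=\pm\mu/(8\sqrt N)$ with equal probabilities. The two fractiles lie on opposite sides of $1/2$, at a distance of order $N^{-1/(2\alpha)}$. By Pinsker's inequality, the two laws of $N$ demands are within total variation distance $1/2$. So each of the first $N$ orders in a block fails to be on the correct side of $1/2$ with probability at least $1/4$. By (1), the block costs at least a constant times $N\cdot N^{-(\alpha+1)/(2\alpha)}=N^\gamma$.

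In both cases, some choice of the parameters achieves at least the average. ∎

### D.3 Part (c)

**The prior.** For $1\le i<k$, draw $\nu_i$ uniformly from the integers in $((i-\frac12)t/k,\ it/k]$. If $f_i=\infty$, set $G_i=F_i$. Otherwise, draw $\theta_i$ from the prior on $[-\delta,\delta]$ and set

$$\frac{dG_i}{dF_i}(d)=1+\theta_i\big(\tau-\mathbf 1\{d\le q_i\}\big).$$

All draws are independent.

For small $\delta$, the $G_i$ are regular, have distinct consecutive fractiles $q(G_i)$, and share a margin $(1,\mu)$ that does not depend on the draws. As $\delta\to0$, their fractiles, their densities at the fractiles, and their cost functions converge uniformly to those of the $F_i$. The density ratios lie in $[1-\delta,1+\delta]$, so finite divergences also converge uniformly, and infinite ones stay infinite. The models therefore meet the stated requirements when $\delta$ is small.

Each period has nonnegative conditional expected cost relative to PERFECT. We may thus add lower bounds over disjoint sets of periods. We may also assume that the total expected cost is at most $\kappa\ln t$, since otherwise there is nothing to prove.

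**Estimation.** Suppose $f_i<\infty$. Condition on the shock times and on all parameters except $\theta=\theta_i$. The fractile $q(\theta)$ solves

$$F_i(q)=\frac\tau{1-\theta(1-\tau)}\quad(\theta\le0),\qquad1-F_i(q)=\frac{1-\tau}{1+\theta\tau}\quad(\theta\ge0).$$

It is continuously differentiable, with $q'(0)=\tau(1-\tau)/f_i$. Also $\mathcal I(\theta)\to\tau(1-\tau)$ as $\theta\to0$.

Projecting an order onto $[q(-\delta),q(\delta)]$ cannot increase its expected cost. On that interval, the cost of $x$ is at least $(1-o_\delta(1))f_i(x-q(\theta))^2/2$, where $o_\delta(1)\to0$ as $\delta\to0$.

Apply (13) after $n$ demands of regime $i$, and sum over $\ln^2t\le n\le t/(2k)-1$. For large $t$, these periods cost at least

$$(1-o_\delta(1))\,\frac{\tau(1-\tau)}{2f_i}\,\ln t .$$

**Detection.** Fix $i\ge2$ with finite divergence, and fix $\beta\in(0,1/2)$. Write $\nu=\nu_{i-1}$, and let $\mathcal W$ be its range. Let $P_\nu$ be the law of everything given $\nu$, and let $\bar P$ be this law at the largest value of $\nu$. Let $\mathcal A_j$ be the event $|x_j-q(G_{i-1})|>\beta$.

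If $j\in\mathcal W$ and $j\le\nu$, then period $j$ belongs to regime $i-1$, and $P_\nu(\mathcal A_j)=\bar P(\mathcal A_j)$. On $\mathcal A_j$, that period has conditional expected cost at least $\mu\beta^2/2$. The set $\mathcal W'=\{j\in\mathcal W:\mathbb P(\nu\ge j)\ge\beta\}$ is an initial interval containing at least a fraction $1-\beta$ of $\mathcal W$. The assumed bound on the total cost gives

$$\sum_{j\in\mathcal W'}\bar P(\mathcal A_j)\le\frac{2\kappa\ln t}{\mu\beta^3}.\tag{14}$$

Let $\bar D$ be the supremum of $\mathrm{KL}(G_i\|G_{i-1})$ over the parameters, and let $n=\lfloor(1-2\beta)\ln t/\bar D\rfloor$. Suppose $\nu+n\in\mathcal W'$. Consider the parameters, the other shock times, the algorithm's randomness, and the first $\nu+n$ demands. On these variables, the likelihood ratio of $P_\nu$ to $\bar P$ is

$$\prod_{j=\nu+1}^{\nu+n}\frac{dG_i}{dG_{i-1}}(d_j).$$

Apply the law of large numbers for each value of the parameters, followed by dominated convergence. The ratio is at most $t^{1-\beta}$ with $P_\nu$-probability $1-o(1)$, and the error term depends on neither $\nu$ nor the algorithm. Thus, for $1\le v\le n$,

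$$P_\nu(\mathcal A_{\nu+v})\le t^{1-\beta}\bar P(\mathcal A_{\nu+v})+o(1).$$

Since $|\mathcal W|$ has order $t$, averaging over $\nu$ and using (14) gives $\mathbb P(\mathcal A_{\nu+v})\le\beta+o(1)$, uniformly in $v$.

Let $\underline R$ be the infimum, over the parameters, of the expected cost of ordering $q(G_{i-1})$ under $G_i$. Costs are 1-Lipschitz and lie in $[0,1]$. The first $n$ periods of regime $i$ therefore cost at least $n(\underline R-2\beta-o(1))$.

For large $t$ we have $n<\ln^2t$, so the detection and estimation periods are disjoint. Add their costs over all regimes. As $\beta$ and $\delta$ tend to zero, the resulting coefficient of $\ln t$ tends to $\kappa$. Fixing both small enough proves (c). ∎
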